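# Risk-averse mean field games: a coupling proof of the non-asymptotic exploitability bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Jaimungal proved that a scenario of a risk-averse $N$-player game with heterogeneous closed-loop policies stays close to a mean field flow, whose total exploitability exceeds the players' average by at most an explicit error. We give a simpler proof under their hypotheses. Time is discrete and finite, the state space is Polish, the action space is compact, and the state laws are uniformly tight. Transitions are uniformly continuous in total variation in the action and the population, and policies and terminal costs are uniformly continuous in the population. The score operators are bounded, uniformly continuous, $L^1$-Lipschitz in the continuation value and convex in the randomized action. The proof consists of one coupling, one backward recursion and the convexity step of the original. It also gives the converse approximation theorem. Our error terms are no larger than the original ones once misprints in those are corrected, and we show by example that corrections are needed.

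## 1. Introduction

Mean field games (MFGs) were introduced in [HMC06] and [LL07] as approximations of games with many players. One can ask whether a mean field equilibrium produces an approximate equilibrium of the $N$-player game; see [SBR18] for discrete time. One can also ask whether the MFG accounts for all approximate equilibria of the $N$-player game. For closed-loop policies and without uniqueness, this second question is treated asymptotically in [Lac20], and through sets of values in [IZ24].

Cheng and Jaimungal [CJ23] answer the second question for fixed $N$, on Polish spaces, and for a class of performance criteria modeled on the nested risk measures of [Rus10]. They measure the distance from equilibrium by *exploitability*, the gain available from a change of policy. Their main result, [CJ23, Theorem 5.1], attaches a mean field flow to every $N$-player scenario whose policies depend continuously on the population. The flow approximates the empirical state-action distributions, and its total exploitability is at most the players' average plus an error. We know of no other proof in this generality.

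The goal of this paper is a simpler proof. Our contributions, all under the assumptions of Section 3.6, are the following.

1. We prove both inequalities of [CJ23, Theorem 5.1] from two short lemmas (Theorem 5.1 below). One lemma couples the players with independent copies. The other compares the functions that are minimized in the two Bellman equations, so that no optimal policy has to be constructed.
2. We obtain the converse result [CJ23, Theorem 5.4] from the same lemmas (Theorem 5.3).
3. We check that our error terms are at most those of [CJ23], after misprints in the latter are corrected. With the constants exactly as printed there, both inequalities can fail (Appendix A).

No result of [CJ23] is used. Beyond basic measure theory, we only cite the existence of measurable optimal couplings and the duality formula for their cost (Lemma 3.1). The existence of equilibria, [CJ23, Theorem 6.1], is a separate result and is not treated here.

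Section 2 outlines the argument and relates it to earlier work. Sections 3 and 4 recall the model and the exploitabilities. The theorems are stated in Section 5 and proved in Section 6. Appendix A contains the examples, Appendix B supplements Section 3, and Appendix C lists the notation.

## 2. Heuristics on the proof

### 2.1. Derivation

Give each player a copy who follows her policy but sees a deterministic flow in place of the empirical distribution. The copies are independent. Because transitions are continuous in total variation, a player and her copy can be kept at *exactly the same state* with high probability. Hence discontinuities in the state variable are harmless. If one player changes her policy, we give up on her copy, which costs $1/N$.

Next, let $F_t(\mathbf x,\lambda)$ and $f_t(x^1,\lambda)$ be the scores of player 1 in the two games when she uses the randomized action $\lambda$ at time $t$ and acts optimally afterwards. The quantity $\sup_\lambda|F_t-f_t|$ controls both the score of her actual action and the optimal score. Its largest expectation over all her policies satisfies a linear backward recursion.

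Finally, the policy induced by the averaged flow is, at each state, a convex combination of the players' policies. By convexity, its exploitability is at most their average.

### 2.2. Comments on earlier arguments

The original proof interchanges transition kernels one period at a time and, for the empirical measures, one player at a time. This is done separately for the empirical state distribution, for the law of one player, and for the empirical state-action distribution [CJ23, Propositions 7.1 and 7.5, and the proof of Theorem 5.1]. It requires bounded-difference estimates for the propagated test functions and a Lipschitz approximation lemma. Here all three conclusions are read off one coupling.

The original proof then selects optimal policies in both games, proves an estimate for policy evaluation, and bounds the difference of the optimal values from above and from below by different arguments [CJ23, Lemma 7.6 and Proposition 7.7]. The single recursion of Lemma 6.2 replaces these steps.

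The techniques themselves are classical. Coupling with independent copies is the standard route to propagation of chaos [Szn91]; see [DPR23] for a jump model. The closest construction we know is in [LNP24], where actions and then states are coupled period by period in a finite-state game, to derive approximate Nash equilibria from a mean field equilibrium. A total variation recursion for the law of one player appears, for finite state spaces, in [IZ24]. Bellman equations of $N$-agent and mean field control problems are compared in [MP22]. The averaged flow, the notion of total exploitability and the final convexity step are taken from [CJ23].

## 3. Setup and preliminaries

The model is that of [CJ23], written with random variables in place of transition operators.

### 3.1. Preliminary notations

The state space $\mathbb X$ and the action space $(\mathbb A,d)$ are complete separable metric spaces. Products carry the sum metric, spaces $\mathcal P(\cdot)$ of probability measures carry the weak topology, and all maps are Borel. We write $B_b(\cdot)$ for the bounded Borel functions, $C_{BL}(\cdot)$ for the 1-Lipschitz functions bounded by 1, and
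$$\overline\delta_{\mathbf x}=\frac1N\sum_{n=1}^N\delta_{x^n},\qquad \|m\|_{BL}=\frac12\sup_{h\in C_{BL}}\int h\,dm,\qquad \|m\|_{TV}=\frac12\sup_{|h|\le1}\int h\,dm .$$

A *modulus* is a nondecreasing concave function $\beta:[0,\infty)\to[0,\infty)$ with $\beta(0)=\beta(0+)=0$. In [CJ23] moduli are defined as subadditive and are treated as concave. A modulus $\beta$ that is merely subadditive can be replaced by the concave function $s\mapsto\inf_{u>0}(1+s/u)\beta(u)$, which lies between $\beta$ and $2\beta$.

The following is the Kantorovich–Rubinstein theorem [Vil03, Theorem 1.14], together with the measurable choice of optimal plans [BM20, Section 4].

**Lemma 3.1.** *Let $\ell$ be a bounded lower semicontinuous metric on a Polish space. There is a Borel map that assigns to each pair $(\mu,\nu)$ of probability measures a coupling $\gamma$ of $\mu$ and $\nu$ such that*
$$\int\ell\,d\gamma=\sup\Big\{\int h\,d(\mu-\nu):\ h\text{ Borel},\ |h(y)-h(z)|\le\ell(y,z)\text{ for all }y,z\Big\}.$$

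We use it twice. For the discrete metric on $\mathbb X$, the supremum is $\|\mu-\nu\|_{TV}$, and we call $\gamma$ the *maximal coupling*. On $\mathbb A$ we take from now on
$$\ell(a,b):=\min\{d(a,b)/2,\,1\}.$$
The supremum is then $\|\mu-\nu\|_{BL}$, since the admissible $h$ are, up to additive constants, those with $2h\in C_{BL}(\mathbb A)$. We call this $\gamma$ the *optimal coupling*.

### 3.2. Controlled dynamics

Fix $N$, a horizon $T\ge2$, an initial law $\mathring\xi\in\mathcal P(\mathbb X)$ and kernels $P_t:\mathbb X\times\mathcal P(\mathbb X)\times\mathbb A\to\mathcal P(\mathbb X)$. A *scenario* consists of policies $p^n_t:\mathbb X\times\mathcal P(\mathbb X)\to\mathcal P(\mathbb A)$ for $n\le N$ and $t<T$. The initial states $X_1^n$ are i.i.d. with law $\mathring\xi$. Given the past, the players independently draw
$$A^n_t\sim p^n_t(X^n_t,\mu_t),\qquad X^n_{t+1}\sim P_t(X^n_t,\mu_t,A^n_t),\qquad\text{where }\mu_t:=\overline\delta_{\mathbf X_t}.$$
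For $\lambda\in\mathcal P(\mathbb A)$, put $Q_t^\lambda(x,\xi):=\int P_t(x,\xi,a)\,\lambda(da)$.

In a *deviation*, player 1 instead draws $A^1_t\sim\pi_t(\mathbf X_t)$, for arbitrary kernels $\pi_t:\mathbb X^N\to\mathcal P(\mathbb A)$. We write $\mathbb E^\pi$ for the corresponding expectation. The scenario itself counts as a deviation, and its expectation is written $\mathbb E$.

### 3.3. Score operators

One step of the evaluation of player 1 is given by operators $G_t^{\boldsymbol\lambda}$ on $B_b(\mathbb X^N)$, indexed by $\boldsymbol\lambda\in\mathcal P(\mathbb A)^N$. Their mean field versions are operators $\overline G^\lambda_{t,\xi}$ on $B_b(\mathbb X)$. The maps $(\mathbf x,\boldsymbol\lambda)\mapsto G^{\boldsymbol\lambda}_tu(\mathbf x)$ and $(x,\xi,\lambda)\mapsto\overline G^\lambda_{t,\xi}v(x)$ are Borel. Functionals $G_0$ on $B_b(\mathbb X^N)$ and $\overline G_0$ on $B_b(\mathbb X)$ evaluate the initial state. The terminal cost is a bounded function $V$ on $\mathbb X\times\mathcal P(\mathbb X)$.

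A function on $\mathbb X$ is identified with the corresponding function of $x^1$ on $\mathbb X^N$. Player $n$ is evaluated as player 1 is, after she has been moved to the first position.

### 3.4. State-action mean field flow

Let $\Psi=(\psi_t)_{t<T}$ be a sequence in $\mathcal P(\mathbb X\times\mathbb A)$ with state marginals $\xi_t$. It is a *mean field flow* if
$$\xi_1=\mathring\xi,\qquad \xi_{t+1}=\int P_t(y,\xi_t,a)\,\psi_t(dy\,da),\quad t<T,$$
where the last of these equations defines $\xi_T$. The *induced policy* $\pi^\Psi$ is given by the disintegration $\psi_t(dy\,da)=\xi_t(dy)\,\pi^\Psi_t(y)(da)$. Each $\pi^\Psi_t$ is unique $\xi_t$-almost everywhere.

### 3.5. The mean field counterpart of a scenario

Starting from $\nu^n_1:=\mathring\xi$, define recursively
$$\overline\xi_t:=\frac1N\sum_n\nu^n_t,\qquad \overline p^n_t(y):=p^n_t(y,\overline\xi_t),$$
$$\psi^n_t(dy\,da):=\nu^n_t(dy)\,\overline p^n_t(y)(da),\qquad \nu^n_{t+1}:=\int P_t(y,\overline\xi_t,a)\,\psi^n_t(dy\,da).$$
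Set $\overline\psi_t:=\frac1N\sum_n\psi^n_t$. Averaging the last equation over $n$ shows that $\overline\Psi:=(\overline\psi_t)_{t<T}$ is a mean field flow with state marginals $\overline\xi_t$.

### 3.6. Technical assumptions

The conditions below hold for all values of their arguments. Here $c_0,c_1,\bar c$ are positive constants and $\eta,\zeta,\vartheta,\iota$ are moduli.

**Assumption 3.2.** The space $\mathbb A$ is compact. There is an increasing sequence $\mathfrak K=(K_i)_{i\ge1}$ of compact subsets of $\mathbb X$ with the following property. For any $\pi_t:\mathbb X\to\mathcal P(\mathbb A)$ and $\xi_t\in\mathcal P(\mathbb X)$, the chain with initial law $\mathring\xi$ and transitions $y\mapsto Q_t^{\pi_t(y)}(y,\xi_t)$ lies outside $K_i$ with probability at most $1/i$ at each time $t\le T$.

**Assumption 3.3.**

(i) $\|G_t^{\boldsymbol\lambda}u\|_\infty\le c_0+c_1\|u\|_\infty$ and $\|\overline G^\lambda_{t,\xi}v\|_\infty\le c_0+c_1\|v\|_\infty$.

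(ii) The operators satisfy
$$|G_t^{\boldsymbol\lambda}u-G_t^{\boldsymbol\lambda}u'|(\mathbf x)\le\bar c\int|u-u'|\,d\bigotimes_nQ_t^{\lambda^n}(x^n,\overline\delta_{\mathbf x}),$$
$$|\overline G^\lambda_{t,\xi}v-\overline G^\lambda_{t,\xi}v'|(x)\le\bar c\int|v-v'|\,dQ^\lambda_t(x,\xi),\qquad |G_0u-G_0u'|\le\bar c\int|u-u'|\,d\mathring\xi^{\otimes N}.$$

(iii) For $v\in B_b(\mathbb X)$, we have $G_t^{\boldsymbol\lambda}v(\mathbf x)=\overline G^{\lambda^1}_{t,\overline\delta_{\mathbf x}}v(x^1)$ and $G_0v=\overline G_0v$.

(iv) The map $\lambda\mapsto\overline G^\lambda_{t,\xi}v(x)$ is convex.

**Assumption 3.4.** $\|P_t(x,\xi,a)-P_t(x,\xi',a')\|_{TV}\le\eta(d(a,a'))+\eta(\|\xi-\xi'\|_{BL})$.

**Assumption 3.5.** The map $\lambda^1\mapsto G^{\boldsymbol\lambda}_tu(\mathbf x)$ is continuous, and
$$\|\overline G^\lambda_{t,\xi}v-\overline G^{\lambda'}_{t,\xi'}v\|_\infty\le(c_0+c_1\|v\|_\infty)\big(\zeta(\|\xi-\xi'\|_{BL})+\zeta(\|\lambda-\lambda'\|_{BL})\big).$$

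**Assumption 3.6.** $\|p^n_t(x,\xi)-p^n_t(x,\xi')\|_{BL}\le\vartheta(\|\xi-\xi'\|_{BL})$ and $|V(x,\xi)-V(x,\xi')|\le\iota(\|\xi-\xi'\|_{BL})$.

Each of these is among the hypotheses of [CJ23, Theorem 5.1] or follows directly from one of them. We do not need the monotonicity and permutation invariance of the score operators, which are also assumed there.

### 3.7. Empirical measures under independent sampling

For a compact set $S$, let $\mathfrak N_j(S)$ be the least number of sup-norm balls of radius $1/j$, centered in $C_{BL}(S)$, that cover $C_{BL}(S)$. It is finite by the Arzelà–Ascoli theorem.

**Lemma 3.7.** *Let $\mathfrak S=(S_i)_{i\ge1}$ be compact subsets of a complete separable metric space. Let $Z^1,\dots,Z^N$ be independent, with $\mathbb P(Z^n\notin S_i)\le1/i$ for all $n$ and $i$, and let $\upsilon$ be the average of their laws. Then*
$$\mathbb E\|\overline\delta_{\mathbf Z}-\upsilon\|_{BL}\le r_{\mathfrak S}(N):=\inf_{i,j\ge1}\Big\{\frac1i+\frac1j+\frac12\sqrt{\frac{\mathfrak N_j(S_i)}N}\Big\},$$
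*and $r_{\mathfrak S}(N)\to0$ as $N\to\infty$.*

The proof is in Appendix B.1. As in [CJ23], any better bound for independent samples may be substituted in what follows.

### 3.8. Error terms

Let $r:=r_{\mathfrak K}(N)$ and $r':=r_{(K_i\times\mathbb A)_i}(N)$. Going forward in time from $\rho_1:=0$, set
$$\varepsilon_t:=r+\rho_t+\frac{\mathbf 1_{\{t>1\}}}N,\qquad \rho_{t+1}:=\rho_t+\eta(\varepsilon_t)+\inf_{L\ge1}\big\{L\vartheta(\varepsilon_t)+\eta(2/L)\big\}.$$
Going backward from $C_T:=\|V\|_\infty$ and $b_T:=\iota(\varepsilon_T)$, set
$$C_t:=c_0+c_1C_{t+1},\qquad b_t:=C_t\,\zeta(\varepsilon_t)+\bar c\,b_{t+1}.$$
The final errors are
$$\breve\varepsilon_t:=r'+\rho_t+\vartheta(\varepsilon_t),\qquad \mathcal E:=\sum_{t=1}^{T-1}\bar c^{\,t}\big(2b_t+C_t\,\zeta(\vartheta(\varepsilon_t))+2C_t\rho_t\big).$$
They depend on the scenario only through $\vartheta$. If the constants, moduli and compact sets are fixed, then $\rho_t$ and $\varepsilon_t$ tend to $0$ as $N\to\infty$, by induction on $t$. Hence so do $b_t$, $\breve\varepsilon_t$ and $\mathcal E$.

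## 4. Exploitabilities

### 4.1. Exploitabilities in the $N$-player game

Starting from $W_T(\mathbf x):=V(x^1,\overline\delta_{\mathbf x})$, define
$$F_t(\mathbf x,\lambda):=G_t^{(\lambda,\,p^2_t(x^2,\overline\delta_{\mathbf x}),\,\dots,\,p^N_t(x^N,\overline\delta_{\mathbf x}))}W_{t+1}(\mathbf x),\qquad W_t(\mathbf x):=\inf_{\lambda\in\mathcal P(\mathbb A)}F_t(\mathbf x,\lambda).$$
The function $F_t$ is bounded and is continuous in $\lambda$. The infimum may therefore be taken over a fixed countable dense set $\Lambda\subset\mathcal P(\mathbb A)$, and $W_t$ is Borel. The *total exploitability* of player 1 is
$$\mathfrak R^1:=\sum_{t=1}^{T-1}\bar c^{\,t}\,\mathbb E\big[F_t(\mathbf X_t,p^1_t(X^1_t,\mu_t))-W_t(\mathbf X_t)\big].$$

Let $\widehat W_t$ be given by the same recursion, with the infimum replaced by evaluation at $\lambda=p^1_t(x^1,\overline\delta_{\mathbf x})$. The *end exploitability* is $\mathcal R^1:=G_0\widehat W_1-G_0W_1$. Relabeling gives $\mathfrak R^n$ and $\mathcal R^n$.

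### 4.2. Exploitabilities in the mean field game

For a mean field flow $\Psi$, start from $w_T:=V(\cdot,\xi_T)$ and define
$$f_t(y,\lambda):=\overline G^\lambda_{t,\xi_t}w_{t+1}(y),\qquad w_t(y):=\inf_\lambda f_t(y,\lambda),\qquad g_t(y,\lambda):=f_t(y,\lambda)-w_t(y).$$
These functions are Borel for the same reason. By Assumption 3.3(i), $|f_t|$ and $|w_t|$ are at most $C_t$, so $0\le g_t\le2C_t$. The total exploitability of $\Psi$ is
$$\overline{\mathfrak R}(\Psi):=\sum_{t=1}^{T-1}\bar c^{\,t}\int g_t(y,\pi^\Psi_t(y))\,\xi_t(dy).$$

Replacing the infimum by evaluation at $\lambda=\pi^\Psi_t(y)$ defines $\widehat w_t$. The end exploitability is $\overline{\mathcal R}(\Psi):=\overline G_0\widehat w_1-\overline G_0w_1$.

Neither quantity depends on the version of $\pi^\Psi$. For $\overline{\mathfrak R}$ this is clear. For $\overline{\mathcal R}$, Assumption 3.3(ii), the flow equation and backward induction show that two versions give the same $\widehat w_t$ outside a $\xi_t$-null set.

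## 5. Approximation capability of mean field games

The first theorem is the main result of [CJ23].

**Theorem 5.1.** *Suppose Assumptions 3.2–3.6, and let $\overline\Psi$ be the mean field counterpart of the scenario. Then*
$$\mathbb E\,\Big\|\frac1N\sum_{n=1}^N\delta_{(X^n_t,A^n_t)}-\overline\psi_t\Big\|_{BL}\le\breve\varepsilon_t,\qquad t=1,\dots,T-1,\tag{5.1}$$
*and*
$$\overline{\mathfrak R}(\overline\Psi)\le\frac1N\sum_{n=1}^N\mathfrak R^n+\mathcal E.\tag{5.2}$$
*If the map in Assumption 3.3(iv) is affine, then also $\frac1N\sum_n\mathfrak R^n\le\overline{\mathfrak R}(\overline\Psi)+\mathcal E$.*

**Remark 5.2.** Appendix B.2 shows that $\breve\varepsilon_t$ and $\mathcal E$ are at most the corrected constants $\breve{\mathfrak e}_t$ and $\mathfrak E$ of [CJ23]. The compactness of $\mathbb A$ enters only through $r'$, so (5.2) holds without it.

The second theorem goes in the opposite direction and does not need convexity.

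**Theorem 5.3.** *Let $\Psi$ be a mean field flow, and let each player use some version of $\pi^\Psi$. Suppose Assumptions 3.2–3.6, except 3.3(iv), and compute the error terms with $\vartheta=0$. Then, for every $n$,*
$$|\mathfrak R^n-\overline{\mathfrak R}(\Psi)|\le\mathcal E,\qquad|\mathcal R^n-\overline{\mathcal R}(\Psi)|\le2\bar c\,b_1 .$$

## 6. Proofs

In this section $f_t$, $w_t$ and $g_t$ refer to the flow $\overline\Psi$, and
$$e_t(\mathbf x):=\|\overline\delta_{\mathbf x}-\overline\xi_t\|_{BL}.$$
By Jensen's inequality, $\mathbb EZ\le\varepsilon$ implies $\mathbb E\beta(Z)\le\beta(\varepsilon)$ for $Z\ge0$ and any modulus $\beta$. We use this without further mention.

### 6.1. Coupling the players with independent copies

In a deviation, call a player a *follower* if she uses her policy from the scenario. Every player $n\ge2$ is a follower.

**Lemma 6.1.** *For every deviation $\pi$,*
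$$\mathbb E^\pi e_t(\mathbf X_t)\le\varepsilon_t,\qquad t\le T.\tag{6.1}$$
*Moreover, the game can be realized together with mutually independent processes $(Y^n,B^n)$, $n\le N$, such that $(Y^n_t,B^n_t)\sim\psi^n_t$ for $t<T$ and, for every follower $n$,*
$$\mathbb P^\pi(X^n_t\ne Y^n_t)\le\rho_t,\qquad \mathbb E^\pi\big[\ell(A^n_t,B^n_t)\,\mathbf 1_{\{X^n_t=Y^n_t\}}\big]\le\vartheta(\varepsilon_t).\tag{6.2}$$

*Proof.* Put $\mathbf Y_1:=\mathbf X_1$. At time $t$, given the past, do the following independently for each $n$.

- Draw $(A^n_t,B^n_t)$ from the optimal coupling of player $n$'s current action law and $\overline p^n_t(Y^n_t)$.
- Draw $(X^n_{t+1},Y^n_{t+1})$ from the maximal coupling of $P_t(X^n_t,\mu_t,A^n_t)$ and $P_t(Y^n_t,\overline\xi_t,B^n_t)$.

Then $(\mathbf X,\mathbf A)$ has the dynamics of the deviation. Given the past, the pairs $(B^n_t,Y^n_{t+1})$ are independent, and the law of the $n$-th pair depends only on $Y^n_t$. So the processes $(Y^n,B^n)$ are independent, with $Y^n_t\sim\nu^n_t$ and $(Y^n_t,B^n_t)\sim\psi^n_t$.

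Suppose that the first bound in (6.2) holds at time $t$, as it does for $t=1$. We have
$$e_t(\mathbf X_t)\le\|\overline\delta_{\mathbf Y_t}-\overline\xi_t\|_{BL}+\frac1N\sum_n\mathbf 1_{\{X^n_t\ne Y^n_t\}}.$$
The first term has mean at most $r$, by Assumption 3.2 and Lemma 3.7. The followers contribute at most $\rho_t$ to the mean of the second term. A deviating player contributes at most $1/N$, and nothing if $t=1$. This proves (6.1) at time $t$.

Now let $t<T$ and let $n$ be a follower. On $\{X^n_t=Y^n_t\}$, the conditional mean of $\ell(A^n_t,B^n_t)$ given the past is
$$\|p^n_t(X^n_t,\mu_t)-p^n_t(X^n_t,\overline\xi_t)\|_{BL}\le\vartheta(e_t(\mathbf X_t)).$$
This gives the second bound in (6.2).

On the same event, given also the actions, Assumption 3.4 bounds the probability of $X^n_{t+1}\ne Y^n_{t+1}$ by
$$\eta(e_t(\mathbf X_t))+\min\{1,\eta(d(A^n_t,B^n_t))\}\le\eta(e_t(\mathbf X_t))+L\,\ell(A^n_t,B^n_t)+\eta(2/L)$$
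for every $L\ge1$. Indeed, either $d(A^n_t,B^n_t)\le2/L$ or $L\,\ell(A^n_t,B^n_t)\ge1$. Taking expectations,
$$\mathbb P^\pi(X^n_{t+1}\ne Y^n_{t+1})\le\rho_t+\eta(\varepsilon_t)+L\vartheta(\varepsilon_t)+\eta(2/L).$$
The infimum of the right side over $L$ is $\rho_{t+1}$, which closes the induction. ∎

### 6.2. Approximating the $N$-player exploitability

Define $H_T:=|W_T-w_T|$ and, for $t<T$,
$$H_t(\mathbf x):=\sup_{\lambda\in\mathcal P(\mathbb A)}|F_t(\mathbf x,\lambda)-f_t(x^1,\lambda)|.$$
By continuity in $\lambda$, the supremum may be taken over $\Lambda$, so $H_t$ is Borel. Two infima differ by at most the uniform distance between the functions, and hence
$$|W_t(\mathbf x)-w_t(x^1)|\le H_t(\mathbf x),\qquad t\le T.\tag{6.3}$$

**Lemma 6.2.** *For every deviation $\pi$ and every $t\le T$, we have $\mathbb E^\pi H_t(\mathbf X_t)\le b_t$.*

*Proof.* For $t=T$, use $H_T\le\iota(e_T)$ and (6.1). Let $t<T$, and assume the claim at time $t+1$ for all deviations.

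Let $\mathbf Q_t^\lambda(\mathbf x)$ be the law of $\mathbf X_{t+1}$ when $\mathbf X_t=\mathbf x$ and player 1 uses $\lambda$. In the definition of $F_t(\mathbf x,\lambda)$, replace $W_{t+1}$ by $w_{t+1}$. By Assumption 3.3(iii), the result is $\overline G^\lambda_{t,\overline\delta_{\mathbf x}}w_{t+1}(x^1)$. Replacing $\overline\delta_{\mathbf x}$ by $\overline\xi_t$ then gives $f_t(x^1,\lambda)$. We bound the first change by Assumption 3.3(ii) and (6.3), and the second by Assumption 3.5:
$$|F_t(\mathbf x,\lambda)-f_t(x^1,\lambda)|\le\bar c\int H_{t+1}\,d\mathbf Q^\lambda_t(\mathbf x)+C_t\,\zeta(e_t(\mathbf x)).\tag{6.4}$$

Fix $\alpha>0$ and an enumeration of $\Lambda$. Let $\pi'_t(\mathbf x)$ be the first $\lambda\in\Lambda$ for which the left side of (6.4) exceeds $H_t(\mathbf x)-\alpha$. This is a Borel kernel. Let $\pi'$ agree with $\pi$ at all other times. Then $\mathbf X_t$ has the same law under $\pi$ and $\pi'$, so
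$$\mathbb E^\pi H_t(\mathbf X_t)\le\alpha+\bar c\,\mathbb E^{\pi'}H_{t+1}(\mathbf X_{t+1})+C_t\,\zeta(\varepsilon_t)\le\alpha+b_t .$$
Let $\alpha\downarrow0$. ∎

**Proposition 6.3.** *For every $n$,*
$$\Big|\mathfrak R^n-\sum_{t=1}^{T-1}\bar c^{\,t}\int g_t(y,\overline p^n_t(y))\,\nu^n_t(dy)\Big|\le\mathcal E.$$

*Proof.* Relabeling does not change $\overline\Psi$, so we may take $n=1$. Use the coupling of Lemma 6.1 for the scenario itself, and put $\lambda_t:=p^1_t(X^1_t,\mu_t)$. By the definition of $H_t$ and (6.3),
$$|F_t(\mathbf X_t,\lambda_t)-W_t(\mathbf X_t)-g_t(X^1_t,\lambda_t)|\le2H_t(\mathbf X_t).$$
By Assumptions 3.5 and 3.6 when $X^1_t=Y^1_t$, and by $0\le g_t\le2C_t$ otherwise,
$$|g_t(X^1_t,\lambda_t)-g_t(Y^1_t,\overline p^1_t(Y^1_t))|\le C_t\,\zeta(\vartheta(e_t(\mathbf X_t)))+2C_t\mathbf 1_{\{X^1_t\ne Y^1_t\}}.$$
By Lemmas 6.1 and 6.2, the two right sides have total mean at most $2b_t+C_t\zeta(\vartheta(\varepsilon_t))+2C_t\rho_t$. Multiply by $\bar c^{\,t}$, sum over $t$, and recall that $Y^1_t\sim\nu^1_t$. ∎

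### 6.3. Proof of Theorem 5.1

Use the coupling for the scenario itself, in which every player is a follower. The bounded-Lipschitz distance between the empirical measures of the pairs $(X^n_t,A^n_t)$ and $(Y^n_t,B^n_t)$ is at most
$$\frac1N\sum_n\Big(\mathbf 1_{\{X^n_t\ne Y^n_t\}}+\ell(A^n_t,B^n_t)\mathbf 1_{\{X^n_t=Y^n_t\}}\Big).$$
By (6.2), this has mean at most $\rho_t+\vartheta(\varepsilon_t)$. By Lemma 3.7, the second empirical measure is at mean distance at most $r'$ from $\overline\psi_t$. This proves (5.1).

For (5.2), let $\theta^n_t$ be the density of $\nu^n_t/N$ with respect to $\overline\xi_t$, chosen so that $\theta^n_t\ge0$ and $\sum_n\theta^n_t=1$ everywhere. By the definition of $\overline\psi_t$, the kernel $\sum_n\theta^n_t(y)\,\overline p^n_t(y)$ is a version of $\pi^{\overline\Psi}_t(y)$. Since $g_t(y,\cdot)$ is convex,
$$\int g_t(y,\pi^{\overline\Psi}_t(y))\,\overline\xi_t(dy)\le\int\sum_n\theta^n_t(y)\,g_t(y,\overline p^n_t(y))\,\overline\xi_t(dy)=\frac1N\sum_n\int g_t(y,\overline p^n_t(y))\,\nu^n_t(dy).$$
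Multiply by $\bar c^{\,t}$, sum over $t$, and apply Proposition 6.3. In the affine case the displayed inequality is an equality, which gives the reverse bound. ∎

### 6.4. Proof of Theorem 5.3

Induction on $t$ gives $\nu^n_t=\xi_t$ and $\psi^n_t=\psi_t$ for all $n$. Thus $\overline\Psi=\Psi$, and the first bound is Proposition 6.3.

For the second, take $n=1$ and compute $\widehat w_t$ with the version of $\pi^\Psi$ used by player 1. The recursions for $\widehat W_t$ and $\widehat w_t$ evaluate at the same $\lambda$. Hence (6.3) holds for them, with $H_t$ formed from $\widehat W_{t+1}$ and $\widehat w_{t+1}$. The proof of Lemma 6.2 used the infima only through (6.3) and $|w_t|\le C_t$, so it applies unchanged.

Therefore $|W_1-w_1|$ and $|\widehat W_1-\widehat w_1|$ both have $\mathring\xi^{\otimes N}$-integral at most $b_1$. By Assumption 3.3(ii) and (iii), each of $|G_0W_1-\overline G_0w_1|$ and $|G_0\widehat W_1-\overline G_0\widehat w_1|$ is at most $\bar c\,b_1$. ∎

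## Appendix A. Examples

These examples are not used in the proofs. They satisfy the hypotheses of [CJ23, Theorem 5.1], and show that the constants printed in [CJ23, Section 3.8 and Appendix C.4] need correction. In both, $T=2$, $K_i=\mathbb X$, $V=0$, $G_0=\overline G_0=0$, the kernel $P_1$ is constant, and $\eta=\iota=0$.

### A.1. The sampling rate

The printed rate is
$$\mathfrak r_{\mathfrak S}(N)=\inf_{i,j}\Big\{\frac1{2j}+\frac1i+\frac{\sqrt\pi\,\mathfrak N_j(S_i)}{\sqrt{2N}}\Big\}.$$
Let $\mathbb X$ be a point, and let $\mathbb A$ consist of $N^2$ points at mutual distance $0.9$. Let all scores vanish and all players choose uniformly, so that $\vartheta=0$.

Every $h\in C_{BL}(\mathbb A)$ is within $0.475$ of one of the constants $k/20$ with $|k|\le20$. Thus $\mathfrak N_2(\mathbb A)\le41$, and the printed bound for the left side of (5.1) is at most $1/4+o(1)$. Testing against $0.9$ times the indicator of the sample shows that this left side is at least $0.45(1-1/N)$. So the printed inequality fails for large $N$.

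### A.2. The weights in the exploitability error

Let $\mathbb X=\mathbb A=\{0,1\}$, let $\mathring\xi$ be uniform, and let $N$ be odd. Put $G_1^{\boldsymbol\lambda}u\equiv\lambda^1(\{1\})$ and $\overline G^\lambda_{1,\xi}v\equiv\lambda(\{1\})$. We may take $c_0=c_1=1$, $\zeta(s)=2s$ and any $\bar c>0$. Each player chooses action 1 with probability $\big(1-N|2\xi(\{1\})-1|\big)_+$.

Since $N$ is odd, action 1 is never played, and $\mathfrak R^n=0$. In the mean field counterpart it is always played, and $\overline{\mathfrak R}(\overline\Psi)=\bar c$. The printed $\mathfrak E$ is affine in $\bar c$ with slope $4\mathfrak r_{\mathfrak K}(N)$. Taking $N$ large and then $\bar c$ large violates the printed inequality.

## Appendix B. Supplement to Section 3

### B.1. Proof of Lemma 3.7

This is the covering argument of [CJ23], with a variance bound in place of Hoeffding's inequality. Fix $i$ and $j$, let $h_1,\dots,h_M$ be the centers of a cover with $M=\mathfrak N_j(S_i)$, and put $m:=\overline\delta_{\mathbf Z}-\upsilon$. Then
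$$\|m\|_{BL}\le\frac1j+\frac12\big(\overline\delta_{\mathbf Z}(S_i^c)+\upsilon(S_i^c)\big)+\frac12\Big(\sum_{k=1}^M\Big|\int_{S_i}h_k\,dm\Big|^2\Big)^{1/2}.$$
The middle term has mean at most $1/i$. Each integral is centered and has variance at most $1/N$, so the last term has mean at most $\frac12\sqrt{M/N}$. For the limit, let $N\to\infty$ and then $i,j\to\infty$. ∎

### B.2. Comparison of the error terms

We read the constants of [CJ23] with four corrections.

1. The term $1/(2j)$ in the sampling rate is replaced by $1/j$; see Appendix A.1. The resulting rates $\mathfrak r$ on $\mathbb X$ and $\mathfrak r'$ on $\mathbb X\times\mathbb A$ are at least $r$ and $r'$.
2. The $t$-th summand of $\mathfrak E$ receives the weight $\bar c^{\,t}$ that it has in the definition of total exploitability; see Appendix A.2.
3. The indices in the inner sum of $\mathfrak E$ are those given by [CJ23, Proposition 7.7].
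4. The term $\eta(2/L)$ in $\mathfrak e_t$ is counted once per period, as in [CJ23, Lemma 7.4].

Then $\mathfrak e_1=\mathfrak r$ and, for $t\ge2$,
$$\mathfrak e_t=\mathfrak r+\frac tN+2\inf_{L>1+\eta(2/L)}\sum_{s<t}\big(L\vartheta(\mathfrak e_s)+\eta(\mathfrak e_s)+\eta(2/L)\big).$$
Let $\mathfrak b_t$ be $b_t$ with $\mathfrak e$ in place of $\varepsilon$. The constants in [CJ23, Theorem 5.1] are
$$\breve{\mathfrak e}_t=2\vartheta(\mathfrak e_t)+\tfrac32\mathfrak e_t+\mathfrak r'-\mathfrak r,$$
$$\mathfrak E=\bar c\,\iota(\mathfrak e_T)+\sum_{t<T}\bar c^{\,t}\Big((1+\bar c)(T+1-t)\,\mathfrak b_t+C_t\big(\zeta(\vartheta(\mathfrak e_t))+\zeta(\mathfrak e_t)+\mathfrak e_t\big)\Big).$$

Induction on $t$ gives $\mathfrak e_t\ge\mathfrak r+2\rho_t+\mathbf 1_{\{t>1\}}/N\ge\varepsilon_t$. Hence $b_t\le\mathfrak b_t$ and $2\rho_t\le\mathfrak e_t-\mathfrak r$. Since $T+1-t\ge2$, comparing term by term yields
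$$\breve\varepsilon_t\le\breve{\mathfrak e}_t,\qquad\mathcal E\le\mathfrak E.$$
The constants in [CJ23, Theorem 5.4] are $\mathfrak E$ and $(T+1)\bar c\,\mathfrak b_1$, computed with $\vartheta=0$; in the latter we read the stray exponent $T-t$ as $T$. They dominate the constants of Theorem 5.3 in the same way.

## Appendix C. Glossary of notations

| Notation | Meaning | Section |
|---|---|---|
| $\ell$ | truncated metric on $\mathbb A$ | 3.1 |
| $p^n_t$, $\pi_t$, $\mu_t$ | policies, a deviation, the empirical state distribution | 3.2 |
| $\nu^n_t$, $\psi^n_t$, $\overline\xi_t$, $\overline\psi_t$ | laws of the independent copies and their averages | 3.5 |
| $\rho_t$, $\varepsilon_t$, $b_t$ | bounds on the mismatch probability, on $\mathbb Ee_t$ and on $\mathbb EH_t$ | 3.8 |
| $F_t$, $W_t$ and $f_t$, $w_t$ | one-step scores and optimal values in the two games | 4 |
| $\mathfrak R^n$, $\overline{\mathfrak R}$ and $\mathcal R^n$, $\overline{\mathcal R}$ | total and end exploitabilities | 4 |

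## References

[BM20] V. I. Bogachev and I. I. Malofeev. Kantorovich problems and conditional measures depending on a parameter. *J. Math. Anal. Appl.* 486 (2020). arXiv:1904.03642.

[CJ23] Z. Cheng and S. Jaimungal. Risk-averse mean field games: exploitability and non-asymptotic analysis. arXiv:2301.06930. Numbering refers to the revised version.

[DPR23] P. Degond, M. Pulvirenti and S. Rossi. Propagation of chaos for topological interactions by a coupling technique. *Rend. Lincei Mat. Appl.* 34 (2023), 641–655.

[HMC06] M. Huang, R. P. Malhamé and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6 (2006).

[IZ24] M. İşeri and J. Zhang. Set values for mean field games. *Trans. Amer. Math. Soc.* 377 (2024). arXiv:2107.01661.

[Lac20] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30 (2020), 1693–1761.

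[LL07] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007), 229–260.

[LNP24] J. Langner, A. Neufeld and K. Park. Markov-Nash equilibria in mean-field games under model uncertainty. arXiv:2410.11652, version of November 2026.

[MP22] M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738.

[Rus10] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125 (2010), 235–261.

[SBR18] N. Saldi, T. Başar and M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56 (2018), 4256–4287.

[Szn91] A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Math. 1464, Springer, 1991.

[Vil03] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
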